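# Approximate Top-$k$ Without Shuffling: The Optimal Comparator Count Is a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ selection is one of the main costs of secure nearest neighbor search. The SANNS system reduces it to about one comparator per input by accepting an approximate answer. Its guarantee requires randomly shuffled inputs, and shuffling secret-shared data is expensive.

We determine the cost of approximate selection by a comparator network when there is no shuffle. Fix a recall $\rho\in(0,1)$, and let $k\to\infty$ with $k=o(n)$. The smallest network with $k$ outputs that returns at least $\rho k$ of the $k$ smallest of $n$ numbers, *in every input order*, has $(c(\rho)+o(1))\,n$ comparators for an explicit function $c$. This function is a devil's staircase: it is continuous and nondecreasing, and it takes every rational value above $1$ on an interval of positive length. For example, $c(0.9)=4.5$ and $c(0.99)=8$.

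The lower bound holds for all comparator networks, including those that only narrow the input to $o(n)$ candidates. We also settle the fixed setting $k=10$, $\rho=0.9$, where the optimum is $(3+o(1))\,n$.

## 1 Introduction

In *top-$k$ selection*, we are given $n$ numbers and must return the $k$ smallest. The *recall* of an answer is the fraction of those $k$ numbers that it contains. Inside a secure protocol, the sequence of operations cannot depend on the data, so selection is usually implemented as a fixed network of comparators.

Exact selection needs at least $(n-k)\lceil\log_2(k+1)\rceil$ comparators [2]. In SANNS, Chen, Chillotti, Dong, Poburinnaya, Razenshteyn and Riazi [6] avoid this growth in $k$. They permute the inputs at random, split them into $k/\delta$ bins, and run exact selection on the bin minima. For small $\delta$ and large $k$, this gives expected recall $1-\delta$ with $n+O(k^2/\delta)$ comparators.

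Their circuit depends on the permutation: if the $k$ smallest numbers share a bin, only one survives. The points that SANNS fetches from oblivious RAM are secret-shared, and the server cannot permute them privately on its own. For these points the system falls back to an exact circuit with $\Theta(nk)$ comparators [6, Section 3.4].

In this paper, we ask how much of the saving remains without the permutation. We find the leading constant for every fixed recall, in the regime $k\to\infty$, $k=o(n)$.

**Model.** A comparator network has *worst-case recall $\rho$* if, on every list of $n$ distinct numbers, its outputs include at least $\rho k$ of the $k$ smallest. Let $U(n,k,\rho)$ be the fewest comparators in such a network with $k$ outputs. Depth and wiring are unrestricted. The outputs need not be sorted; sorting them adds $O(k\log k)$ comparators [1].

### 1.1 Specific Contributions

The answer is expressed through the unique nondecreasing function $\varphi:(0,1)\to(0,\infty)$ satisfying

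$$
\varphi=1\text{ on }\left[\tfrac13,\tfrac12\right],\qquad
\varphi\!\left(\frac{\rho}{1+2\rho}\right)=\frac{\varphi(\rho)}{1+\varphi(\rho)},\qquad
\varphi\!\left(\frac{1+\rho}{2}\right)=1+\varphi(\rho).
\tag{1}
$$

Put $c(\rho)=1+\varphi(\rho)$. Our main result is that, for fixed $\rho\in(0,1)$,

$$
U(n,k,\rho)=(c(\rho)+o(1))\,n\qquad\text{as }k\to\infty\text{ and }k/n\to0 .
$$

In more detail:

- We construct networks with worst-case recall $\rho$ and at most $(c(\rho)+\varepsilon)n$ comparators, whenever $k/n$ is small enough in terms of $\rho$ and $\varepsilon$ (Theorem 1).
- We prove a matching lower bound for all comparator networks, with explicit error terms (Theorem 2). It shows that one comparator per input is unattainable at any fixed positive recall in this regime.
- For the parameters of the SANNS experiments, $k=10$ and recall $0.9$, we show that the worst-case optimum is $(3+o(1))n$ (Theorem 3).

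The upper bounds are asymptotic. We have not implemented the networks, and we claim no speed-up at practical input sizes.

### 1.2 Related Work

We group earlier work by the guarantee it provides.

**Exact selection.** Alekseev [2] proved the lower bound quoted above, and Yao [18] matched its leading term for fixed $k$. Pippenger [15] and Jimbo and Maruoka [10] used expanders to build networks for $k=n/2$. Cong et al. [8] adapted selection networks to encrypted nearest neighbor classification, and their network is used in recent oblivious search [13]. The cost per input of any exact network grows with $k$.

**Random input order.** Leighton, Ma and Suel [12] determined, up to constant factors, the size of networks that select correctly on most permutations. The binning method of [6] also appears in work on hardware accelerators [7], and Samaga et al. [16] analyze keeping several elements per bin. These guarantees are averages over the input order.

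**Worst-case approximation.** The closest earlier tool is the $\varepsilon$-halver of Ajtai, Komlós and Szemerédi [1, 14]. A cascade of halvers gives any fixed recall with $O(n)$ comparators (Section 2.2), but with a large constant. We know of no earlier determination of the optimal constant for any fixed recall below $1$ with $k\to\infty$.

**General Boolean circuits.** Asharov, Lin and Shi [3] obtain exact selection circuits of nearly linear size by using operations other than comparators. Our lower bound does not apply to such circuits.

**Techniques.** Our lower bound starts from Alekseev's idea of labeling a wire by the number of small inputs needed to reach it. We must also account for small inputs that were lost along the way. Superadditive functions are a standard dual certificate in integer programming [9], and our recursive construction of one resembles multi-step rounding functions [11]. Our networks pass values through successive tables, as in multilevel hashing [4] and HashPipe [17]. As in Yao's networks, almost all the work goes into reducing the input to a small set of candidates.

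## 2 Preliminaries

### 2.1 Comparator Networks and Tokens

A comparator has two incoming wires, a *min wire* and a *max wire*. A network is an acyclic arrangement of comparators in which each wire feeds at most one comparator. A wire that feeds none is either an *output* or is *discarded*.

Our constructions also use wires fixed to $+\infty$. A comparator reading such a wire can be replaced by plain wiring, so these constants can be removed at no cost. If fewer than $k$ outputs remain, we declare some discarded wires to be outputs.

Suppose that the inputs in a set $S$ are smaller than all the others. We call their values *tokens*. A min wire carries a token when at least one incoming wire does, and a max wire carries one when both do. Tokens are conserved, and enlarging $S$ never removes a token from a wire.

Let $\operatorname{loss}(S)$ be the number of tokens on discarded wires. Worst-case recall $1-\delta$ is equivalent to

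$$
\operatorname{loss}(S)\le\delta k\qquad\text{whenever }|S|\le k. \tag{2}
$$

### 2.2 Halvers

We use the following known result [1, 14]. For every $0<\varepsilon<1/2$ and $M\ge1$, there is a network with $2M$ inputs, $M$ outputs and $O(M/\varepsilon^2)$ comparators such that $\operatorname{loss}(S)\le\varepsilon|S|$ whenever $|S|\le M$. It is called an *$\varepsilon$-halver*.

Consequently, for $0<\zeta<1$, we can reduce $M$ wires to at most $k$ with $O(M/\zeta^2)$ comparators, losing at most $\zeta k$ tokens from any set of at most $k$. If $M\le k$, there is nothing to do. Otherwise, pad to $k2^J<2M$ wires and apply $J$ halvers in succession, the $j$-th with $\varepsilon_j=\zeta2^{-j/4}/6$. Then $\sum_j\varepsilon_j<\zeta$, and the total size is

$$
O\Big(\sum_j M2^{-j}/\varepsilon_j^2\Big)=O(M/\zeta^2).
$$

We call this network the *halver cascade*.

### 2.3 The Staircase

Every positive rational is obtained from $1$ by a unique sequence of the following two moves [5]:

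$$
\mathsf A:\ \frac pq\mapsto\frac p{p+q},\qquad\qquad \mathsf B:\ \frac pq\mapsto\frac{p+q}q .
$$

Let $\alpha(\rho)=\rho/(1+2\rho)$ and $\beta(\rho)=(1+\rho)/2$. Assign a closed interval $I(r)\subset(0,1)$ to each positive rational $r$ by

$$
I(1)=\left[\tfrac13,\tfrac12\right],\qquad I(\mathsf Ar)=\alpha(I(r)),\qquad I(\mathsf Br)=\beta(I(r)).
$$

Define

$$
\varphi(\rho)=\sup\{r:\min I(r)\le\rho\}. \tag{3}
$$

**Lemma 1.** *The function $\varphi$ is continuous and equals $r$ on $I(r)$, an interval of positive length. It is the unique nondecreasing solution of (1). For $0<\delta<1$,*

$$
\log_2(1/\delta)\le\varphi(1-\delta)\le\lceil\log_2(1/\delta)\rceil .
$$

Our construction uses the right endpoints of the intervals $I(r)$, and our lower bound uses the left endpoints. The proofs of all numbered lemmas and theorems are in the appendices.

## 3 Top-$k$ Networks for Arbitrary Input Order

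### 3.1 Register Trees

A *register* is a wire that starts at $+\infty$. To pass a value through a register, we compare the two, leave the smaller in the register and send the larger onward. A register therefore captures the first token that reaches it and lets later tokens through.

Our network combines two operations, each costing one comparator. Passing a value through a register gives a token a chance to be saved. Replacing two values by their minimum reduces the remaining work, but may lose a token. The order of these operations is specified by a tree.

Let $T$ be a rooted tree with $q$ leaves and $p$ internal nodes, each having at least one child. Add a node $\omega$ above the root. From now on, *node* means an internal node or $\omega$. Each of the $p+1$ nodes $\nu$ has a table $R_\nu$ of $B$ registers.

We split the inputs into $m=\lceil n/q\rceil$ groups of size $q$, padding with $+\infty$. A fixed *wiring* $h$ assigns an index $h(i,\nu)\in[B]$ to each pair of a group $i$ and a node $\nu$.

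**Algorithm 1: Filtering with a register tree**

```
set every register to +∞
for i = 1, ..., m:
    place the q inputs of group i on the leaves
    for each node ν, children before parents:
        y ← minimum of the values sent by the children of ν
        j ← h(i, ν)
        (R_ν[j], y) ← (min(R_ν[j], y), max(R_ν[j], y))
        if ν = ω, discard y; otherwise send y to the parent of ν
return all registers
```

Each group uses $q-1$ comparators for the minima and $p+1$ for the registers. The total is $m(p+q)$, or about $1+p/q$ per input.

The next lemma supplies a suitable tree for every ratio $p/q$.

**Lemma 2.** *Let $p/q>0$ be in lowest terms, and let $\sigma=\max I(p/q)$. There is a tree with $p$ internal nodes and $q$ leaves whose loads, defined recursively by*

$$
D_\nu=\sigma\cdot\#\{\text{leaf children of }\nu\}+\sum_{\text{internal children }\mu\text{ of }\nu}(2D_\mu-1), \tag{4}
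$$

*are less than $1$, are nonincreasing toward the root, and equal $1/2$ at the root.*

For example, take $p/q=7/2$, for which $\sigma=29/32$. Each of two inputs passes through three registers, and the smaller of the two results passes through two more. This uses nine comparators for two inputs.

### 3.2 Choosing the Wiring

View a pair $(i,\nu)$ as an edge joining group $i$ to register $R_\nu[h(i,\nu)]$. A wiring is *$(s,\eta)$-sparse* if every set $F$ of at most $s$ edges touches at least $(1-\eta)|F|$ vertices of this bipartite graph.

**Lemma 3.** *For every $p\ge1$ and $0<\eta<1$, there is $\kappa_0>0$ with the following property. For every $m$, a uniformly random wiring with $B=\lceil\eta m\rceil$ is $(\kappa_0m,\eta)$-sparse with probability at least $1/2$.*

Randomness is used only to show that a good wiring exists. Once fixed, the wiring can be public, and it works for all inputs simultaneously.

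**Lemma 4.** *Run Algorithm 1 with the tree of Lemma 2 and a $((p+1)k,\eta)$-sparse wiring. For every set $S$ of at most $k$ inputs, the registers finish with at least $(\sigma-(p+1)\eta)|S|$ tokens.*

### 3.3 Putting It All Together

We run Algorithm 1 and feed the registers to a halver cascade. The number of registers is an arbitrarily small fraction of $n$, so the cascade does not affect the leading constant.

**Theorem 1.** *For every $\rho\in(0,1)$ and $\varepsilon>0$, there is $\kappa>0$ such that*

$$
U(n,k,\rho)\le(c(\rho)+\varepsilon)\,n\qquad\text{whenever }1\le k\le\kappa n .
$$

By Lemma 1, recall $1-\delta$ therefore costs at most $1+\lceil\log_2(1/\delta)\rceil+\varepsilon$ comparators per input in this range.

## 4 A Matching Lower Bound

Consider an adversary who pays slightly more than $\delta$ for each token and earns $1$ for each token that the network discards. If the network has recall $1-\delta$, the adversary cannot make a profit on a large scale.

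We label a wire with $d>0$ when we have a way for the adversary to put a token there at net cost at most $1-d$. At a comparator that discards its max wire, the two labels add. At a comparator that keeps both wires, the smaller label $d$ falls to no less than $2d-1$.

To count comparators, we need a potential that respects both rules. It is built by the same recursion as the trees.

**Lemma 5.** *For each positive rational $r$, there is a nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ such that*

1. *$\Psi(s)+\Psi(t)\le\Psi(s+t)$ for all $s,t\ge0$;*
2. *$\Psi(\tfrac12+t)\le1+\Psi(2t)$ for all $t\ge0$;*
3. *$\Psi(\min I(r))=r$ and $\Psi(1)\le2+2r$.*

**Theorem 2.** *Let $1\le k\le n$ and $\delta\ge0$, and suppose that*

$$
\delta':=\delta+\sqrt{8\delta/k}+4/k<1 .
$$

*Every comparator network with $n$ inputs, $l$ outputs and worst-case recall $1-\delta$ has at least*

$$
c(1-\delta')\,(n-3l-3k)
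$$

*comparators.*

The theorem allows $l>k$. Thus the leading constant cannot be improved by stopping at $o(n)$ candidates and finishing with a different kind of circuit.

Theorems 1 and 2, together with the continuity of $c$, give the main result.

**Corollary.** *For fixed $\rho\in(0,1)$, we have $U(n,k,\rho)/n\to c(\rho)$ as $k\to\infty$ and $k/n\to0$.*

## 5 Concrete Parameters

**Large $k$.** Table 1 lists several values of $c$. The last four rows correspond to the error rates in the top-$k$ benchmark of [6].

| Recall $\rho$ | Interval $I(r)$ containing $\rho$ | Comparators per input $c(\rho)$ |
|---|---|---|
| 0.25 | $[1/5,\ 1/4]$ | $3/2$ |
| 0.3 | $[2/7,\ 3/10]$ | $5/3$ |
| 0.5 | $[1/3,\ 1/2]$ | $2$ |
| 0.75 | $[2/3,\ 3/4]$ | $3$ |
| 0.9 | $[9/10,\ 29/32]$ | $9/2$ |
| 0.95 | $[19/20,\ 61/64]$ | $11/2$ |
| 0.98 | $[47/48,\ 63/64]$ | $7$ |
| 0.99 | $[95/96,\ 127/128]$ | $8$ |

*Table 1: Optimal cost without a shuffle, for $k\to\infty$ and $k=o(n)$.*

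**Nine neighbors out of ten.** For fixed $k$, the optimum can lie below the staircase. The end-to-end experiments of [6] use $k=10$ and average recall $0.9$. We determine the cost of guaranteeing this recall in the selection step for every input order.

**Theorem 3.** *As $n\to\infty$, we have $U(n,10,0.9)=(3+o(1))\,n$.*

For comparison, exact selection of ten numbers takes $(4+o(1))n$ comparators [2, 18], and the fallback circuit in [6] takes about $10n$.

## 6 Conclusions and Future Directions

We have determined the asymptotic size of comparator networks for top-$k$ selection with fixed worst-case recall, when $k\to\infty$ and $k=o(n)$. Approximation alone removes the growth in $k$, while reaching one comparator per input requires randomness as well. Several questions remain.

- Our constant $\kappa$ is very small, and the wiring is chosen probabilistically. Explicit wirings that perform well at practical sizes would be needed for use in secure search.
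- We do not know the optimal constant for general fixed $k$, or for $k$ proportional to $n$.
- Our guarantee concerns accuracy. Which elements are missed can depend on the input order, and we have not analyzed what this reveals in a secure protocol.

## A Proofs for the Staircase

**Proof of Lemma 1.** The maps $\alpha$ and $\beta$ are increasing bijections from $(0,1)$ onto $(0,1/3)$ and $(1/2,1)$, respectively. Hence each $I(r)$ has positive length. It lies to the left of $I(1)$ if $r<1$, and to the right if $r>1$.

More generally, if $r<r'$, then $I(r)$ lies strictly to the left of $I(r')$. This is immediate unless both numbers are below $1$ or both are above $1$. In those cases, undo their common last move and use induction.

For integers $j\ge1$,

$$
I(1/j)=\left[\tfrac1{2j+1},\tfrac1{2j}\right],\qquad I(j)=\left[1-\tfrac43\,2^{-j},\ 1-2^{-j}\right].
$$

These intervals approach $0$ and $1$. So (3) defines a positive, finite, nondecreasing function that equals $r$ on $I(r)$. Its range is dense in $(0,\infty)$, so it is continuous.

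No other nondecreasing function equals $r$ on every $I(r)$. Indeed, its value at $\rho$ must be at least $r$ when $\min I(r)\le\rho$, and at most $r$ otherwise. Every solution of (1) equals $r$ on $I(r)$, which gives uniqueness.

To see that $\varphi$ solves (1), note that $\varphi\circ\alpha<1$, since every $\rho$ lies to the left of some $I(j)$. Both $\varphi\circ\beta-1$ and $(\varphi\circ\alpha)/(1-\varphi\circ\alpha)$ are nondecreasing and equal $r$ on $I(r)$. Hence both equal $\varphi$.

The upper estimate follows from $\varphi(1-2^{-j})=j$. For the lower estimate, induction on the moves gives $\max I(r)\le r/2$. For $r\le1$, concavity then gives $\max I(r)\le1-2^{-r}$. Move $\mathsf B$ preserves this last inequality, so it holds for all $r$. Every rational $r>\varphi(1-\delta)$ therefore satisfies $1-\delta<1-2^{-r}$, that is, $r>\log_2(1/\delta)$. ∎

For the next two proofs, we represent a point of $(0,1)$ as $x/(2u)$ with $0<x<2u$. The moves then act by

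$$
\mathsf A:(p,q,x,u)\mapsto(p,\ p+q,\ x,\ u+x),\qquad
\mathsf B:(p,q,x,u)\mapsto(p+q,\ q,\ u+\tfrac x2,\ u).
$$

On the ratio $x/(2u)$, these are exactly $\alpha$ and $\beta$. At the end, we rescale so that $u=1/2$.

**Proof of Lemma 2.** Let a leaf contribute $x$ to the load of its parent, and let an internal node $\mu$ contribute $2(D_\mu-u)$. We maintain three properties: the root has load $u$, loads are nonincreasing toward the root, and all loads are at most $u+x/2$.

Start with $p=q=1$ and $x=u$, which represents $\max I(1)$. The tree is a root with one leaf.

For move $\mathsf A$, attach a new leaf to every internal node. By induction from the leaves, every load increases by $x$. So does $u$, and the three properties persist.

For move $\mathsf B$, replace every leaf by an internal node with a single leaf. Each new node has load $u+x/2$ and contributes $x$, so the old loads do not change. The new loads are at least as large as the old ones. The upper bound also persists, because the new value of $x$ exceeds the old one.

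After rescaling, $x=\sigma$, the loads satisfy (4), and they are at most $(1+\sigma)/2<1$. ∎

**Proof of Lemma 5.** We maintain a function $\psi:\mathbb R\to\mathbb R$ with the following properties:

- **(P1)** $\psi$ is nondecreasing and $\psi(0)=0$.
- **(P2)** $\psi(s)+\psi(t)\le\psi(s+t)$ for all real $s,t$.
- **(P3)** $\psi(t+x)=\psi(t)+p$ for all real $t$.
- **(P4)** $\psi(u+t)\le q+\psi(2t)$ for all $t\ge0$.

Start with $p=q=1$ and $u=3x/2$, which represents $\min I(1)$. Take $\psi(t)=\lfloor t/x\rfloor$. Only (P4) needs checking, and it reduces to $\lfloor(t+x/2)/x\rfloor\le\lfloor2t/x\rfloor$. The left side is zero if $t<x/2$, and otherwise $t+x/2\le2t$.

*Move $\mathsf A$.* Keep the same $\psi$. The new (P4) follows from (P3) and the old (P4).

*Move $\mathsf B$.* Put $X=u+x/2$, so that $X>x$. We first show that

$$
\psi(x/2-u)\ge-q. \tag{5}
$$

Let $j=\lceil u/x\rceil$ and $t=jx-u\in[0,x)$. By (P3), $\psi(x/2-u)=\psi(t+x/2)-jp$. There are two cases.

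- If $t\le x/2$, then $\psi(t+x/2)\ge\psi(2t)\ge\psi(u+t)-q=jp-q$.
- If $t>x/2$, then $\psi(t+x/2)\ge p$. Also $(j-1)p=\psi((j-1)x)\le\psi(u)\le q$, so $p\ge jp-q$.

This proves (5). By (P3), $\psi(-X)\ge-p-q$. Applying (P2) to $y+X$ and $-X$ gives

$$
\psi(y+X)\le\psi(y)+p+q\qquad\text{for all real }y. \tag{6}
$$

Define the new function by

$$
\psi'(t+jX)=\psi(t)+j(p+q),\qquad 0\le t<X,\quad j\in\mathbb Z .
$$

By (6), $\psi'\ge\psi$ on $[0,\infty)$. The new (P3) holds by definition. Property (P1) holds because $0\le\psi(t)\le\psi(X)\le p+q$ on $[0,X)$.

By the new (P3), it suffices to check (P2) for $s,t\in[0,X)$. There,

$$
\psi'(s)+\psi'(t)=\psi(s)+\psi(t)\le\psi(s+t)\le\psi'(s+t).
$$

For (P4), suppose first that $0\le t<x/2$. Then $u+t<X$, so

$$
\psi'(u+t)=\psi(u+t)\le q+\psi(2t)\le q+\psi'(2t).
$$

Otherwise, write $t=x/2+y$ with $y\ge0$. Since $\psi'(x)=p$,

$$
\psi'(u+t)=q+p+\psi'(y)\le q+\psi'(x)+\psi'(2y)\le q+\psi'(2t).
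$$

This completes the induction.

On reaching $r=p/q$, rescale so that $u=1/2$ and $x=\min I(r)$, and set $\Psi=\psi/q$. It remains to bound $\Psi(1)$. With $j=\lfloor1/(2x)\rfloor$, we have $jr=\Psi(jx)\le\Psi(1/2)\le1$. Since $1<(2j+2)x$, it follows that $\Psi(1)\le(2j+2)r\le2+2r$. ∎

## B Proofs for the Upper Bound

**Proof of Lemma 3.** The graph has $N$ vertices, where $m\le N\le(p+2)m$. A violating set of $s\le m$ edges lies inside a set $X$ of at most $(1-\eta)s$ vertices. The number of choices of $X$ is at most

$$
\sum_{j\le(1-\eta)s}\binom Nj\le\Big(\frac Ns\Big)^{(1-\eta)s}\Big(1+\frac sN\Big)^N\le e^s\Big(\frac Ns\Big)^{(1-\eta)s}.
$$

Given $X$, there are at most $2^{(p+1)s}$ ways to choose $s$ pairs $(i,\nu)$ with $i\in X$. The probability that all their registers lie in $X$ is at most $(s/B)^s$. A violation of size $s$ therefore has probability at most

$$
\Big(e\,2^{p+1}(p+2)\,\eta^{-1}\,(s/m)^\eta\Big)^s .
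$$

For small enough $\kappa_0$, this is at most $3^{-s}$ whenever $s\le\kappa_0m$. The sum over $s\ge1$ is at most $1/2$. ∎

**Proof of Lemma 4.** Extend (4) to $\omega$, which gives $D_\omega=0$. Let $f_\nu=1-D_\nu$. These *weights* lie in $(0,1]$ and are nondecreasing toward $\omega$. Pairs and registers inherit the load and weight of their node.

Call a pair $(i,\nu)$ *active* if the minimum computed at $\nu$ for group $i$ is a token. This requires group $i$ to contain an input from $S$, so there are at most $(p+1)|S|$ active pairs. Let $V$ be the set of their registers. These are exactly the registers that finish with a token.

An active pair is *passing* if $\nu\ne\omega$ and its register already holds a token. All other active pairs are *stopping*. The parent of a passing pair is active.

*Step 1: summing the loads.* For each active pair, keep in (4) only the terms for leaves in $S$ and for passing children. The omitted terms are nonnegative. Every input in $S$ and every passing pair is a child of exactly one active pair. Summing over active pairs gives

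$$
\sigma|S|+\sum_{\text{passing}}(2D-1)\le\sum_{\text{passing}}D+\sum_{\text{stopping}}D .
$$

Each register in $V$ outside the table of $\omega$ has exactly one stopping pair, namely the first active pair to reach it. Since $D_\omega=0$, the last sum equals $\sum_VD=|V|-\sum_Vf$. Hence

$$
|V|\ge\sigma|S|+\sum_Vf-\sum_{\text{passing}}f. \tag{7}
$$

*Step 2: charging passing pairs to registers.* For a passing pair $\pi$, let $\tau(\pi)$ be the first stopping pair above it in the same group. Allow $\pi$ to be matched to its own register or to the register of $\tau(\pi)$. Both lie in $V$, and both have weight at least that of $\pi$.

Let $P$ be a set of passing pairs, and let $\Gamma(P)$ be the set of registers allowed for them. The edge set $F=P\cup\tau(P)$ has size $|P|+|\tau(P)|\le(p+1)|S|$. It touches exactly the registers in $\Gamma(P)$, and at most $|\tau(P)|$ groups. Sparsity gives $|\Gamma(P)|+|\tau(P)|\ge(1-\eta)|F|$, and so

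$$
|\Gamma(P)|\ge|P|-\eta(p+1)|S| .
$$

By the defect form of Hall's theorem, all but at most $\eta(p+1)|S|$ passing pairs can be matched to distinct allowed registers. Since the weights lie in $(0,1]$,

$$
\sum_{\text{passing}}f\le\sum_Vf+\eta(p+1)|S| .
$$

Substituting into (7) proves the lemma. ∎

**Proof of Theorem 1.** Choose $p/q$ in lowest terms with $\varphi(\rho)<p/q<\varphi(\rho)+\varepsilon/2$. Then $\sigma=\max I(p/q)$ exceeds $\rho$. Put $\zeta=(\sigma-\rho)/2$, and let $0<\eta\le\zeta/(p+1)$.

Take $\kappa_0$ from Lemma 3, and let $\kappa\le\kappa_0/((p+1)q)$. For $k\le\kappa n$, we have $(p+1)k\le\kappa_0m$, so a $((p+1)k,\eta)$-sparse wiring exists.

By Lemma 4, the registers retain at least $(\sigma-\zeta)k$ of the $k$ smallest inputs. The halver cascade loses at most $\zeta k$ more, which leaves at least $\rho k$.

The number of comparators is

$$
m(p+q)+O\!\left(\frac{(p+1)\lceil\eta m\rceil}{\zeta^2}\right)
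\le\Big(1+\frac pq\Big)n+O\!\left(\frac{(p+1)\eta n}{\zeta^2}\right)+C,
$$

where $C$ depends only on $p$, $q$ and $\zeta$. First choose $\eta$ so that the middle term is at most $\varepsilon n/4$. Then decrease $\kappa$ so that $n\ge1/\kappa$ implies $C\le\varepsilon n/4$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 2.** We may assume that $n>3l+3k$. Set

$$
\gamma=\sqrt{2\delta/k}+2/k,\qquad\delta''=\delta+\gamma,\qquad L=2/\gamma .
$$

Then $\delta'=\delta''+\gamma$, $L\le k$ and $\gamma^2k\ge2\delta''$.

*Step 1: a guarantee for small sets.* Start with $Z=\emptyset$. As long as some set $S$ with $|S|\le L$ puts tokens on more than $\delta''|S|$ discarded wires outside $Z$, add those wires to $Z$.

Let $s$ be the sum of the sizes of the sets used so far, so that $\delta''s\le|Z|$. The union of these sets puts a token on every wire of $Z$. Thus, if $s\le k$, then (2) gives $|Z|\le\delta k$, and

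$$
s\le\frac{\delta k}{\delta''}=k-\frac{\gamma k}{\delta''}\le k-L .
$$

The inequality $s\le k$ therefore survives the next step as well. By induction, the process ends with $|Z|\le k$.

Declare the wires of $Z$ to be outputs. The network now has at most $l+k$ outputs and satisfies

$$
\operatorname{loss}(S)\le\delta''|S|\qquad\text{whenever }|S|\le L. \tag{8}
$$

*Step 2: normalization.* If a comparator discards both outgoing wires, delete it and discard its incoming wires. If it discards only its min wire, exchange the destinations of its min and max wires. Repeat until neither rule applies.

The first rule does not change the outputs. After the second, the surviving connection carries a token whenever it did before. Hence no loss increases, and (8) still holds. No input wire is discarded, by (8) applied to a single input. So every discarded wire is now the max wire of a comparator whose min wire is kept.

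*Step 3: labels.* Let $\sigma=1-\delta'$, and give every input wire the label $d=\sigma$. Process the comparators in topological order. Suppose that a comparator has incoming wires $a,b$ with $d(a)\ge d(b)$, min wire $y$ and max wire $z$. Set

$$
\begin{array}{lll}
d(y)=d(a), & d(z)=\max\{0,\ d(a)+d(b)-1\} & \text{if } z\text{ is kept},\\[2pt]
d(y)=d(a)+d(b) & & \text{if } z\text{ is discarded}.
\end{array}
$$

We claim that all labels are at most $1$.

Say that $y$ *requires* $a$, and that $z$ requires both $a$ and $b$. A set of wires is *closed* if it contains everything its members require. Unions and intersections of closed sets are closed.

For a closed set $W$, let $\operatorname{in}(W)$ count its input wires, and define

$$
\operatorname{cost}(W)=\delta'\operatorname{in}(W)-\#\{\text{discarded wires in }W\}.
$$

Placing tokens on the inputs in $W$ puts a token on every wire of $W$. Therefore (8) gives

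$$
\operatorname{cost}(W)\ge\gamma\operatorname{in}(W)\ge0\qquad\text{whenever }\operatorname{in}(W)\le L. \tag{9}
$$

We show by induction that every wire $v$ with $d(v)>0$ belongs to a closed set $W_v$, containing no wire created after $v$'s comparator, such that

$$
\operatorname{cost}(W_v)\le1-d(v)\qquad\text{and}\qquad\operatorname{in}(W_v)\le L/2 .
$$

Together with (9), this implies $d(v)\le1$. For an input wire, take $W_v=\{v\}$.

Now consider a comparator as above. If $d(b)=0$, only $y$ can receive a positive label, and in that case $W_y=W_a\cup\{y\}$ works.

Otherwise, both $W_a$ and $W_b$ exist. Their union $W$ has at most $L$ inputs. The two sets may overlap, but their intersection has nonnegative cost by (9). Hence

$$
\operatorname{cost}(W)=\operatorname{cost}(W_a)+\operatorname{cost}(W_b)-\operatorname{cost}(W_a\cap W_b)\le2-d(a)-d(b).
$$

There are two cases.

- If $z$ is kept, take $W_y=W_a\cup\{y\}$. If also $d(z)>0$, take $W_z=W\cup\{z\}$.
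- If $z$ is discarded, take $W_y=W\cup\{y,z\}$. Since $z\notin W$, its cost is $\operatorname{cost}(W)-1$.

In each case, the set has the required cost, which is less than $1$, and it has at most $L$ inputs. By (9), it then has at most $1/\gamma=L/2$ inputs. This completes the induction and proves the claim.

*Step 4: counting comparators.* Let $r$ be a positive rational with $\min I(r)\le\sigma$, and take $\Psi$ from Lemma 5. As the comparators are processed, call a wire *live* if it has been created and has been neither consumed nor discarded. Define

$$
\Phi=\sum_{\text{live }v}\big(1+\Psi(d(v))\big).
$$

Initially, $\Phi\ge(1+r)n$. At the end, only the outputs are live, so

$$
\Phi\le(l+k)(1+\Psi(1))\le3(1+r)(l+k).
$$

A comparator that discards its max wire decreases $\Phi$ by

$$
1+\Psi(d(a))+\Psi(d(b))-\Psi(d(a)+d(b))\le1,
$$

by part 1 of Lemma 5. A comparator that keeps both wires decreases $\Phi$ by $\Psi(d(b))-\Psi(d(z))$. With $t=\max\{0,\ d(b)-1/2\}$, we have $d(b)\le1/2+t$ and $d(z)\ge2t$. By part 2 of Lemma 5, this decrease is also at most $1$.

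The network therefore has at least $(1+r)(n-3l-3k)$ comparators. Taking the supremum over $r$ and using (3) proves the theorem. ∎

## D Proof for $k=10$

**Proof of Theorem 3.** *Lower bound.* At most one discarded wire can be reached by a set of five or fewer tokens. Otherwise, the union of two such sets would have size at most ten and lose two tokens.

We now use Alekseev's labeling [2]. Label the inputs $0$. At a comparator with incoming labels $i\le j$, label the min wire $i$ and the max wire $j+1$. By induction, a wire with label $j$ can be reached using at most $2^j$ tokens. Moreover, the labels of the output and discarded wires sum to the number of comparators.

All but one of the $n-10$ discarded wires must have label at least $3$. So the network has at least $3(n-11)$ comparators.

*Upper bound.* Fix $\eta>0$. Run Algorithm 1 with $q=1$, $p=2$ and $B=\lceil\eta n\rceil$, so that each input passes through three tables.

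In a random wiring, the expected number of cycles through exactly $j$ groups is at most $(3n/B)^j\le(3/\eta)^j$. Thus some wiring has only $O_\eta(1)$ cycles through at most ten groups. Remove one group from each such cycle, and let its input bypass the tables.

Finally, select exactly among the registers and the bypassed inputs, using at most ten comparators per candidate. The total size is $3n+O(\eta n)+O_\eta(1)$.

Suppose that $t_0\le10$ tokens enter the first table, and that $t_j$ tokens leave table $j$. Exactly $t_{j-1}-t_j$ registers of table $j$ capture a token. The edges along which tokens reach registers involve at most ten groups, so they form a forest.

Assume that $t_3\ge2$. The third table captures a token, so $t_2\ge3$. A nonempty forest has fewer edges than vertices. For the edges of the last two tables, this gives

$$
t_1+t_2\le t_1+(t_1-t_3)-1,
$$

so $t_1\ge6$. For the edges of all three tables, it gives

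$$
t_0+t_1+t_2\le t_0+(t_0-t_3)-1,
$$

so $t_0\ge12$, a contradiction.

Hence at most one token is lost. Letting $\eta\to0$ completes the proof. ∎
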